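# No Constant-Length Arithmetic Reduction from 2-Variable Counting to Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that counting the integer points of a triangle with half-integral $s$-bit vertices takes $\Omega(\sqrt{\log\log s})$ steps in the worst case in the arithmetic model ($+,-,*,/$ and comparisons, with no instructions on binary representations). This holds even if rounding, extended gcds, and shortest vector problems and integer programs of any fixed dimension cost one step each. For integral vertices, a constant number of such steps suffices.

## 1 Introduction

Eisenbrand and Rote [9] showed that an integer program over a triangle can be solved with a constant number of arithmetic operations and *gcd-like* computations, such as finding an extended gcd, one prescribed convergent of a fraction, or a shortest vector of a planar lattice. The integer points of a triangle can also be *counted* by a variant of the Euclidean algorithm, see [1]. But this method adds up one contribution for every division step. We ask whether counting, too, can be done with a constant number of arithmetic operations and gcd-like computations.

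If the vertices are integral, it can: Pick's formula needs one determinant and three gcds. We prove that it cannot as soon as the vertices may have denominator 2. Admitting integer programs with any fixed number of variables as single steps does not help. In particular, no formula built from rational operations, case distinctions, rounding, gcds, modular inverses and optima of integer programs extends Pick's formula to half-integral triangles.

The reason is a closure property of integer programming. Suppose that the coefficients of an integer program are fixed polynomials in the $n$-th solution of a Pell equation, or in two consecutive Fibonacci numbers. We show that on each residue class of a suitable modulus, its optimum, where finite, is eventually a linear combination of exponential functions of $n$ with constant coefficients (Theorem 3). The number of integer points, in contrast, can contain the term $n/4$.

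**Previous work.** The table lists numbers of steps for inputs with $s$-bit numbers. In the last column, integer programs of fixed dimension cost one step. The triangles $T_n$ are our hard instances.

| Task | arithmetic and rounding | with integer programs |
|---|---|---|
| Optimizing over a triangle | $O(s)$ [8, 9] | $O(1)$ |
| Counting, integral triangle | $O(s)$ | $O(1)$ (Pick) |
| Counting, half-integral triangle | $O(s)$ [1] | $\Omega(\sqrt{\log\log s})$ (Theorem 4) |
| Counting, only the triangles $T_n$ | $O(\sqrt{\log\log s})$, nonuniformly (Proposition 3) | $\Omega(\sqrt{\log\log s})$ (Theorem 4) |

Shallcross, Pan and Lin-Kriz [16] compared planar integer programming with the Euclidean algorithm under parallel reductions. With arithmetic and rounding alone, deciding coprimality takes $\Omega(\log\log s)$ steps by Mansour, Schieber and Tiwari [13], and van den Dries and Moschovakis [6, 7] obtained stronger bounds. These bounds carry over to counting, but they say nothing once a gcd costs one step. We know of no earlier superconstant bound for counting in that case.

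For polytopes that depend polynomially on one integer parameter, the optimum is eventually a quasi-polynomial, by Calegari and Walker [4] and Shen [17]. So is the number of integer points, by Chen, Li and Sam [5]; see also [2]. Theorem 3 is an analogue of the first result for Pell parameters. The corresponding analogue of the second fails.

**Outline of the method.** As in [7, 13], we follow a computation on special inputs and express every number as a rational function of low degree with small coefficients. The use of solutions $(u_n,v_n)$ of a Pell equation as hard inputs comes from [6]. The rational functions of $u_n/v_n$ are not closed under gcds. Our main observation is that closure under gcds, and even under lattice reduction, is restored if each step may divide the index $n$ by a constant (Proposition 1).

To pass from lattice reduction to optimization, we use the recursion of Lenstra [12] together with the truncated polytopes and the parametric shortest vector problem of [9]. Write $w_h(P)=\max_{x\in P}h^{\mathrm T}x-\min_{x\in P}h^{\mathrm T}x$. We need the following form of Khinchin's theorem (see [11]).

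**Theorem 1 (Flatness theorem).** *If a convex body $P\subseteq\mathbb R^r$ has no integer point in its interior, then $w_h(P)$ is at most a constant depending only on $r$, for some $h\in\mathbb Z^r\setminus\{0\}$.*

**Complexity model.** Fix $d\ge2$. A *$d$-computation* starts with its inputs and the constants $0$ and $1$. Each step applies one of the following operations to rational numbers that are already available.

1. Add, subtract, multiply or divide.
2. Find $\max\{\,c^{\mathrm T}x\mid Ax\le b,\ x\in\mathbb Z^r\,\}$, or learn that the program is infeasible or unbounded. Here $r\le d$, and the number of constraints is arbitrary.
3. Find some $z\in\mathbb Z^r\setminus\{0\}$ minimizing $\|Bz\|_2$, for a nonsingular matrix $B$ of order $r\le d$.

Comparisons and branching are free. Inputs and constants have *depth* $0$, and the depth of a result is one more than the largest depth of its operands. We bound the depth from below. The bound therefore also applies to parallel and to nonuniform algorithms.

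Rounding and gcds are instances of operation 2. An optimal *solution* takes $O(1)$ further steps. Among the optimal solutions, minimize $x_1$ subject to $x_1\ge0$, or, if that is infeasible, maximize $x_1$. Then fix $x_1$ and continue with $x_2$. This covers extended gcds. It also covers the half-gcd task of [9], which asks for the least $y\ge1$ such that $|yb-xa|\le L$ for some integer $x$.

As in the arithmetic model of [9], no instruction returns the binary length of a number. This restriction is essential to our proof, because such an instruction would make the triangles $T_n$ easy. We make no claim about bit complexity.

## 2 Preliminaries

For a vector, $\|\cdot\|$ denotes the maximum norm. The *norm* $|f|$ of a polynomial is the sum of the absolute values of its coefficients. One has $|fg|\le|f||g|$. If $g$ divides $f\ne0$ in $\mathbb Z[X]$, then $|g|\le2^{\deg f}|f|$ by Mignotte's inequality [14]. Logarithms are binary.

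### 2.1 Pell Pairs and Levels

Fix a nonsquare integer $\Delta>1$ and positive integers $u_1,v_1$ with $u_1^2-\Delta v_1^2=1$. Put $\varepsilon=u_1+v_1\sqrt\Delta$, and define integers $u_m,v_m$ by $\varepsilon^m=u_m+v_m\sqrt\Delta$. For $m\ge1$ we have $v_m=\Theta(\varepsilon^m)$ and $v_m\ge2^{m-1}$. Implied constants depend only on $d$, $\Delta$ and $\varepsilon$.

Let $n$ be large. Put $E=d!$, $Q(X)=X^2-\Delta$, and

$$m(k)=\lfloor n/E^k\rfloor,\qquad \xi_k=u_{m(k)}/v_{m(k)},\qquad \eta_k=v_{m(k)}.$$

The Pell equation now reads

$$Q(\xi_k)=\eta_k^{-2}.\tag{1}$$

For $0\le i<E$, define $U_i,V_i\in\mathbb Z[X]$ by $\varepsilon^i(X+\sqrt\Delta)^E=U_i+V_i\sqrt\Delta$. We have $m(k)=E\,m(k+1)+i$ for one such $i$, and so

$$\xi_k=\frac{U_i(\xi_{k+1})}{V_i(\xi_{k+1})},\qquad \eta_k=\frac{V_i(\xi_{k+1})}{Q(\xi_{k+1})^{E/2}},\qquad \eta_k=\Theta(\eta_{k+1}^E).\tag{2}$$

Fix an integer $C\ge2E$ with $|U_i|,|V_i|\le2^C$ for all $i$, and put

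$$H_k=2^{C^{k^2}}.$$

Let $K$ be the largest integer with $H_K<n$. Then $K=\Theta(\sqrt{\log\log n})$. For $k\le K$ we have $E^k<\log n$ and hence $m(k)\ge n/\log n-1$. Since $n$ is large, this gives

$$H_K<n\le\eta_k\qquad(0\le k\le K).\tag{3}$$

A rational number *has level* $k\ge1$ if it equals $f(\xi_k)/g(\xi_k)$, where $f,g\in\mathbb Z[X]$ have degree at most $C^k$ and norm at most $H_k$.

We use the following terms relative to a given $k$.

- A real number is *moderate* if its absolute value is at most $H_{k+O(1)}$.
- A polynomial in $\mathbb Z[X]$ is *moderate* if it has degree $O(C^k)$ and moderate norm.
- A rational number is *tame* if it has level $k+O(1)$. A vector or matrix is tame if its entries are.
- We write $x\lesssim y$ if $x/y$ is moderate, and $x\approx y$ if also $y\lesssim x$.

**Convention.** Every statement that uses these terms is asserted for $1\le k\le K-c_0$, where $c_0$ is a sufficiently large constant. Thus every moderate number that occurs is at most $H_K$ in absolute value. A result about data of level $k$ can be applied to tame data by replacing $k$ with $k+O(1)$. Our proofs nest only $O(1)$ such applications.

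A product of $C^{O(k)}$ numbers with a common moderate bound is moderate, because $C^{(k+c)^2+c'k}\le C^{(k+c+c')^2}$. Cramer's rule therefore gives the following fact about a linear system with $O(C^k)$ unknowns and moderate integer coefficients.

($*$) If the system is solvable, it has a solution with moderate numerators and a moderate common denominator. If it is homogeneous, its solution space has a basis of moderate integer vectors.

**Lemma 1.** *A number of level $k$ also has level $k+1$. If $f,g$ are moderate polynomials and $g(\xi_k)\neq0$, then $f(\xi_k)/g(\xi_k)$ is tame. In particular, the following are tame: moderate integers; sums, differences, products and quotients of two tame numbers; and $\eta_k^j$ for integers $j$ with $|j|=O(C^k)$. The numbers $u_n$ and $v_n$ have level $O(1)$.*

*Proof.* Let $f,g$ have degree at most $D$ and norm at most $H$. Substitute $U_i/V_i$ for $X$ and multiply both by $V_i^D$. By (2), the same number is now a quotient of polynomials in $\xi_{k+1}$ of degree at most $ED$ and norm at most $2^{CD}H$. This proves the first claim.

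After $t$ substitutions, the degree is at most $E^tD$ and the logarithm of the norm is at most $\log H+CE^tD$. Suppose that $f,g$ are moderate. Since $C\ge2E$, these quantities are at most $C^{k+t}$ and $C^{(k+t)^2}$ for a suitable constant $t$. This proves the second claim.

Even powers of $\eta_k$ are covered by (1), and $\eta_k$ itself by (2). Finally, (2) with $k=0$ applies to $v_n=\eta_0$ and $u_n=\xi_0\eta_0$. □

### 2.2 Magnitude and Rounding

**Lemma 2.** *If $g$ is a moderate polynomial not divisible by $Q$, then $|g(\xi_k)|\approx1$. Every number $\rho\ne0$ of level $k$ satisfies $|\rho|\approx\eta_k^{2j}$ for an integer $j$ with $|j|\le C^k$.*

*Proof.* Since $Q$ is irreducible, $g(\sqrt\Delta)\,g(-\sqrt\Delta)$ is a nonzero integer. Both factors are moderate, so $|g(\sqrt\Delta)|\approx1$. By (1) we have $0<\xi_k-\sqrt\Delta\le\eta_k^{-2}$, and the derivative $g'$ is moderate on $[\sqrt\Delta,\sqrt\Delta+1]$. Hence (3) yields $|g(\xi_k)-g(\sqrt\Delta)|\le\frac12|g(\sqrt\Delta)|$, which proves the first claim.

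For the second, remove all factors $Q$ from the numerator and the denominator of $\rho$. The cofactors are moderate by Mignotte's inequality, and the removed factors are evaluated by (1). □

**Lemma 3.** *If $\rho$ has level $k$, then $\lfloor\rho\rfloor$ is tame. More precisely,*

$$\lfloor\rho\rfloor=\bigl(\eta_k^{2j}F(\xi_k)+z\bigr)/R,\tag{4}$$

*where $0\le j\le C^k$, the polynomial $F$ is moderate of degree less than $2j$, and $z$ and $R\ge1$ are moderate integers.*

*Proof.* Write $\rho$ as the value of $f/(Q^jg)$ at $\xi_k$, where $Q\nmid g$. Since $g$ and $Q^j$ are coprime, there is an identity

$$Rf=Fg+GQ^j$$

with an integer $R\ge1$ and $F,G\in\mathbb Z[X]$, where $\deg F<2j$ and $\deg G\le C^k$. (For $j=0$, take $F=0$.) By ($*$) we may take $R,F,G$ moderate. Then

$$R\rho=\eta_k^{2j}F(\xi_k)+G(\xi_k)/g(\xi_k).$$

The first summand is an integer, and the second is moderate by Lemma 2. So $z=R\lfloor\rho\rfloor-\eta_k^{2j}F(\xi_k)$ is a moderate integer. □

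## 3 Shortest Vectors over Pell Pairs

Let $G$ be a real matrix with $r\le d$ columns and rank $r$, and let $\delta(G)$ be the largest absolute value of an $r\times r$ minor. Let $B$ be a submatrix attaining it. By Cramer's rule, every row of $G$ is a combination of the rows of $B$ with coefficients in $[-1,1]$. Thus

$$\|Bz\|\le\|Gz\|\le r\,\|Bz\|\qquad\text{for all }z.\tag{5}$$

This is why the number of constraints will play no role.

### 3.1 A Tame Reduced Basis

**Proposition 1.** *Let $G$ have $r\le d$ columns, rank $r$, and entries of level $k$. There is a tame integer matrix $Z=(z_1,\dots,z_r)$ such that $R=\det Z$ is nonzero and moderate, and*

$$\prod_{i=1}^r\|Gz_i\|\approx\delta(G).\tag{6}$$

*For every $z\in\mathbb Z^r$ one has $Rz=Zy$ with $y\in\mathbb Z^r$ and*

$$|y_i|\,\|Gz_i\|\lesssim\|Gz\|\qquad(1\le i\le r).\tag{7}$$

*Proof.* By (5) we may assume that $G$ is square. The claims are invariant under scaling $G$. After clearing denominators we may therefore assume that $G=\mathbf B(\xi_k)$ for a matrix $\mathbf B$ of moderate polynomials. Write $\det\mathbf B=Q^Ng$ with $Q\nmid g$. Then $N=O(C^k)$, and $|\det G|\approx\eta_k^{-2N}$ by Lemma 2.

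Consider the $\mathbb Q[X]$-module

$$\mathcal M=\{\,\mathbf z\in\mathbb Q[X]^r\mid \mathbf B\mathbf z\equiv0 \pmod{Q^N}\,\}.$$

Let $Q$ occur with multiplicities $e_1,\dots,e_r$ in the diagonal entries of the Smith normal form of $\mathbf B$. Then $\sum e_i=N$, and $\mathcal M$ is a unimodular image of $\bigoplus_i Q^{N-e_i}\mathbb Q[X]$. So the determinant of any basis of $\mathcal M$ is a nonzero constant times $Q^{(r-1)N}$.

We use the classical greedy construction of a basis of minimal degrees (cf. [10]). For $i=1,\dots,r$, choose $\mathbf z_i\in\mathcal M$ of least degree $\nu_i$ outside the $\mathbb Q(X)$-span of $\mathbf z_1,\dots,\mathbf z_{i-1}$. Since $\mathcal M$ contains $Q^N\mathbb Q[X]^r$, we have $\nu_1\le\dots\le\nu_r\le2N$.

The leading coefficient vectors of the $\mathbf z_i$ are linearly independent. Otherwise we could lower the degree of some $\mathbf z_i$ by subtracting multiples of its predecessors.

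The $\mathbf z_i$ also generate $\mathcal M$. Indeed, an element $\mathbf z\ne0$ of degree $\nu$ lies in the $\mathbb Q(X)$-span of those $\mathbf z_i$ with $\nu_i\le\nu$. Vectors with independent leading vectors are independent over $\mathbb Q(X)$, so the leading vector of $\mathbf z$ is a combination of theirs. We can thus lower the degree of $\mathbf z$ and conclude by induction.

It follows that

$$\det(\mathbf z_1,\dots,\mathbf z_r)=R\,Q^{(r-1)N},\qquad \sum_i\nu_i=2(r-1)N,$$

where $R\ne0$ is the determinant of the leading vectors.

Next we control the coefficients. The pairs $(\mathbf z,\mathbf t)$ with $\deg\mathbf z\le\nu_i$ and $\mathbf B\mathbf z=Q^N\mathbf t$ are the solutions of a homogeneous system to which ($*$) applies. In any basis of this solution space, some member has $\mathbf z$ outside the span of $\mathbf z_1,\dots,\mathbf z_{i-1}$. We may therefore make the greedy choices so that $\mathbf z_i$ and $\mathbf t_i=\mathbf B\mathbf z_i/Q^N$ consist of moderate polynomials. Then $R$ is a moderate integer.

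Put $z_i=\eta_k^{\nu_i}\mathbf z_i(\xi_k)$. These are tame integer vectors. The Pell equation (1) gives

$$\det Z=\eta_k^{2(r-1)N}R\,Q(\xi_k)^{(r-1)N}=R,\qquad Gz_i=\eta_k^{\nu_i-2N}\,\mathbf t_i(\xi_k).$$

Hence $\prod_i\|Gz_i\|\lesssim\eta_k^{-2N}\approx|\det G|$. Conversely, $r!\prod_i\|Gz_i\|\ge|\det GZ|\ge|\det G|$. This proves (6).

Finally, $y=RZ^{-1}z$ is integral. Cramer's rule for $GZy=RGz$ gives

$$|y_i|\,|\det G|\le r!\,\|Gz\|\prod_{j\ne i}\|Gz_j\|,$$

and (7) follows from (6). □

**Corollary 1.** *If $B$ is nonsingular of order $r\le d$ with entries of level $k$, then every $z\in\mathbb Z^r\setminus\{0\}$ minimizing $\|Bz\|_2$ is tame.*

*Proof.* We have $\|Bz\|\le\sqrt r\,\|Bz_i\|$ for all $i$. So $y$ is moderate by (7), and $z=Zy/R$. □

### 3.2 The Parametric Problem

Suppose that some rows of $G$ are *marked*, and let $G_p$ arise from $G$ by multiplying the marked rows by $p>0$. For a $2\times2$ matrix with one marked row, this is the family in the parametric shortest vector problem of [9]. In our application, $p$ depends on the unknown optimum. It is therefore important that the next statement assumes nothing about $p$.

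**Proposition 2.** *Let $G$ have $r\le d$ columns, rank $r$, and entries of level $k$, and let $p>0$ be any real number. If $\|G_pz\|\le H_k$ for some $z\in\mathbb Z^r\setminus\{0\}$, then $\|G_ph\|$ is moderate for some tame $h\in\mathbb Z^r\setminus\{0\}$.*

*Proof.* We use induction on $r$. By (5), applied to $G_p$, we may assume that $G$ is square. Let $e$ be the number of marked rows. If $e=0$, Corollary 1 gives the claim.

Let $e\ge1$. The determinant of $G$ has some level $k'=k+O(1)$, so $|\det G|\approx\eta_{k'}^{2j}$ with $|j|\le C^{k'}$. Since $e$ divides $E$, the number

$$q=\eta_{k'+1}^{-2jE/e}$$

is tame. By (2) we have $|\det G_q|=q^e|\det G|\approx1$. Proposition 1, applied to $G_q$, yields $Z$ and $R$ with $\prod_i\|G_qz_i\|\approx1$.

If $p\le q$, let $h$ be the column $z_i$ with smallest $\|G_qz_i\|$. Then $\|G_ph\|\le\|G_qh\|\lesssim1$.

If $p>q$, then $\|G_qz\|\le H_k$. Write $Rz=Zy$. Multiplying the inequalities (7) gives $\prod_i|y_i|\lesssim1$. If no $y_i$ vanishes, then $y$ is moderate, and $h=z$ is tame.

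Otherwise $r\ge2$. Delete a zero entry of $y$ and the corresponding column of $Z$, obtaining $y'$ and $Z'$. The matrix $GZ'$ is tame of rank $r-1$, and $\|(GZ')_p\,y'\|=|R|\,\|G_pz\|$ is moderate. The induction hypothesis supplies a tame integer vector $h'\neq0$ for $GZ'$, and we take $h=Z'h'$. □

## 4 The Optimum of an Integer Program

### 4.1 Optima Are Tame

For a polytope $P$ and an objective vector $c$, let $P_\ell=P\cap\{\,x\mid c^{\mathrm T}x\ge\ell\,\}$.

**Lemma 4.** *Let $\ell_0>\ell_1$ be consecutive values of $c^{\mathrm T}x$ on the vertices of $P$, and let $\ell=(1-p)\ell_0+p\ell_1$ with $0<p<1$. Then, for all $h$,*

$$\tfrac12\,w_h(P_\ell)\le\max\{\,w_h(P_{\ell_0}),\ p\,w_h(P_{\ell_1})\,\}\le w_h(P_\ell).$$

*Proof.* Widths are additive under Minkowski sums, and $P_{\ell_0}\subseteq P_\ell$. So it suffices to show that $P_\ell=(1-p)P_{\ell_0}+pP_{\ell_1}$. The right side is contained in $P_\ell$ by convexity, and it contains $P_{\ell_0}$.

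Let $x\in P_\ell\setminus P_{\ell_0}$. No vertex has a value strictly between $\ell_1$ and $\ell_0$. Hence $x$ lies on a segment in $P$ whose endpoints $x_0,x_1$ have the values $\ell_0,\ell_1$. Write $x=x_0+\theta(x_1-x_0)$, where $\theta\le p$. Then $x=(1-p)x_0+px'$ with $x'=x_0+(\theta/p)(x_1-x_0)\in P_{\ell_1}$. □

**Theorem 2.** *Consider an integer program with at most $d$ variables and any number of constraints, whose coefficients have level $k\le K-c_0$. If its optimum is finite, the optimum has level $k+O(1)$.*

*Proof.* We use induction on the number $r$ of variables. The case $r=0$ is trivial.

Multiplying numerator and denominator by $\eta_k^{C^k}$ expresses a number of level $k$ as a quotient of two tame integers with $O(C^k\log\eta_k)$ bits. If every constraint has at most $\varphi$ bits, a finite optimum is attained at a point with $O(r^3\varphi)$ bits [15, Sect. 17.1]. We may therefore add constraints $|x_i|\le\eta_k^j$ with $j=O(C^k)$. The constraints then define a polytope $P$, and its vertices are tame by Cramer's rule.

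Let $x^*$ be an optimal integer point and $\ell=c^{\mathrm T}x^*$. If $\ell$ is the value of a vertex of $P$, we are done. Assume that it is not.

*Step 1: There is a tame $h\in\mathbb Z^r\setminus\{0\}$ such that $h^{\mathrm T}x^*$ is tame.* If $P$ is not full-dimensional, some constraint with nonzero normal holds with equality on $P$. We clear its denominators and take its normal.

Otherwise choose $\ell_0,\ell_1,p$ as in Lemma 4. Let the unmarked rows of $G$ be the differences of vertices of $P_{\ell_0}$, and let the marked rows be the differences of vertices of $P_{\ell_1}$. Then $G$ is tame of rank $r$, and

$$\tfrac12\,w_h(P_\ell)\le\|G_ph\|\le w_h(P_\ell)\qquad\text{for all }h.$$

Since $\ell$ is optimal, the interior of $P_\ell$ contains no integer point. Theorem 1 and Proposition 2 yield a tame integer vector $h\ne0$ for which $w_h(P_\ell)$ is moderate. Let $o$ be a vertex of $P$ that maximizes the objective. Both $o$ and $x^*$ lie in $P_\ell$, so $h^{\mathrm T}x^*-\lfloor h^{\mathrm T}o\rfloor$ is a moderate integer. By Lemma 3, $h^{\mathrm T}x^*$ is tame.

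*Step 2: Eliminating a variable.* Put $M=\eta_k\|h\|$. Apply Proposition 1 to the matrix $G'$ that consists of the identity matrix and the extra row $Mh^{\mathrm T}$. We have $\delta(G')=M\|h\|$, so (3) and (6) give

$$\prod_i\|G'z_i\|<\eta_kM\|h\|=M^2.$$

Every factor is at least $1$, and a factor with $h^{\mathrm T}z_i\ne0$ is at least $M$. As $Z$ is nonsingular, exactly one column, say $z_1$, has $h^{\mathrm T}z_1\ne0$.

Since $R\,\mathbb Z^r\subseteq Z\,\mathbb Z^r$, we can write $x^*=x_0+Zy^*$ with $x_0\in\{0,\dots,|R|-1\}^r$ and $y^*\in\mathbb Z^r$. The integer $y_1^*=h^{\mathrm T}(x^*-x_0)/h^{\mathrm T}z_1$ is tame. The substitution

$$x=x_0+y_1^*z_1+y_2z_2+\dots+y_rz_r$$

gives an integer program in $y_2,\dots,y_r$ with tame coefficients. Its feasible points map to feasible points of the original program, and one of them maps to $x^*$. Thus $\ell$ is its optimum plus the tame number $c^{\mathrm T}(x_0+y_1^*z_1)$, and the induction hypothesis applies. □

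Lemma 1, Theorem 2 and Corollary 1 cover the three operations of our model. Induction on the depth gives the following.

**Corollary 2.** *There is a constant $c_1$ such that, for large $n$, every number of depth $t$ in a $d$-computation with inputs $u_n,v_n$ has level $c_1(t+1)$, provided that $c_1(t+1)\le K$.* □

### 4.2 Closed Formulas

**Theorem 3.** *Consider an integer program of fixed format whose coefficients are fixed polynomials in $u_n,v_n$ with rational coefficients. There are an integer $M\ge1$ and polynomials $f_0,\dots,f_{M-1}\in\mathbb Q[U,V]$ such that, for all large $n=Mj+i$ with $0\le i<M$, the optimum equals $f_i(u_j,v_j)$ whenever it is finite.*

*Proof.* An optimal solution can be computed at a depth independent of $n$. By Corollary 2, it has a level $k$ independent of $n$ when $n$ is large. Put $m=\lfloor n/E^k\rfloor$. Formula (4) expresses each coordinate as a polynomial in $u_m,v_m$, taken from a finite list that does not depend on $n$. So there are finitely many polynomial *candidate* vectors, one of which is optimal whenever the optimum is finite.

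Fix $n$ modulo $E^k$. The coefficients of the program are then polynomials in $u_m,v_m$ as well. The sequence $(u_m,v_m)$ is periodic modulo every positive integer. Hence the integrality of each candidate depends only on $m$ modulo some common period $\pi$.

A polynomial in $u_m,v_m$ is a Laurent polynomial in $\varepsilon^m$, so its sign is eventually constant. On each residue class of $n$ modulo $M=E^k\pi$, the set of feasible candidates and their order by objective value are therefore eventually constant. On such a class, $u_m$ and $v_m$ are fixed polynomials in $u_j,v_j$. □

For $\varepsilon=9+4\sqrt5$ and fixed $i$, the Fibonacci number $F_{6n+i}$ is a fixed rational linear form in $u_n,v_n$. So Theorem 3 also applies to programs whose coefficients are polynomials in two consecutive Fibonacci numbers.

## 5 Counting

From now on, $\Delta=3$ and $\varepsilon=2+\sqrt3$.

### 5.1 A Family of Half-Integral Triangles

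Let $a_{-1}=a_0=1$ and $a_{n+1}=4a_n-a_{n-1}$. The sequence continues $3,11,41,153,\dots$. All terms are odd, consecutive terms are coprime, and induction shows that

$$a_n=u_n+v_n,\qquad a_{n-1}=u_n-v_n.$$

Let $T_n$ be the triangle with vertices $(0,0)$, $(a_n/2,\,0)$ and $(a_n/2,\,a_{n-1}/2)$. It is a triangle of the kind used in Eisenstein's proof of quadratic reciprocity. Its coordinates have $\Theta(n)$ bits.

**Lemma 5.** *For $n\ge0$,*

$$|T_n\cap\mathbb Z^2|=\frac{a_{n-1}a_n+2a_n+5}{8}+\frac n4.$$

*Proof.* For odd coprime $a,b>0$, put $S(a,b)=\sum_{x=1}^{(b-1)/2}\lfloor ax/b\rfloor$. Cutting the open rectangle $(0,b/2)\times(0,a/2)$ along its diagonal gives $S(a,b)+S(b,a)=(a-1)(b-1)/4$.

Let $n\ge1$ and $(a',a,b)=(a_{n-2},a_{n-1},a_n)$, so that $b=4a-a'$. For $1\le y\le(a-1)/2$ we have $\lfloor by/a\rfloor=4y-1-\lfloor a'y/a\rfloor$. Hence $S(b,a)=a(a-1)/2-S(a',a)$, and

$$8S(a,b)-8S(a',a)=2(a-1)(b-2a-1)=(ab-2b)-(a'a-2a)+2.$$

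This telescopes, starting from $S(1,1)=0$, to $8S(a_{n-1},a_n)=a_{n-1}a_n-2a_n+2n+1$. It remains to add the $(a_n+1)/2$ points on the horizontal axis. □

Up to $O(1)$ steps, counting in $T_n$ is thus the same as recovering $n$ from $u_n,v_n$.

### 5.2 An Upper Bound for This Family

Our lower bound will be optimal for the triangles $T_n$. To show this, we use the fast powering technique of Bshouty, Mansour, Schieber and Tiwari [3].

**Proposition 3.** *For every large $N$ there is a straight-line program with $O(\sqrt{\log\log N})$ arithmetic operations and roundings that computes $|T_n\cap\mathbb Z^2|$ from $a_{n-1},a_n$ whenever $N/2\le n\le N$.*

*Proof.* Let $l$ be the least positive integer with $2^{l^2}\ge\log N+2$. Put $L=2^l$ and $M=L^l$. Then $v_M>N$ and $L\le M\le\log^2N$. Let $a=a_n\ge2^{N/2}$, and compute $a^L$ by $l$ squarings.

Let $\alpha=x+y\sqrt3$, where $x,y$ are integers with $O(M^2)$ bits. It is a root of $\chi(X)=X^2-2xX+x^2-3y^2$. The remainder $\lambda X+\mu$ of $X^L$ modulo $\chi$ has coefficients with $O(LM^2)=o(N)$ bits. Therefore $\lambda a+\mu$ is the residue of least absolute value of $a^L$ modulo $\chi(a)$, and $\lambda$ is the integer nearest to $(\lambda a+\mu)/a$. So $\alpha^L=\lambda\alpha+\mu$ costs $O(1)$ operations. Repeating this $l$ times computes $\alpha^M$ for any $\alpha$ whose coefficients have $O(M)$ bits.

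We apply this first to $\varepsilon$ and obtain $u=u_M$ and $v=v_M$. Then we apply it to $u_n+v_n\sqrt3$, with both coefficients reduced modulo $v^2$. The result $x+y\sqrt3$ satisfies

$$x+y\sqrt3\equiv(u+v\sqrt3)^n\equiv u^n+nu^{n-1}v\sqrt3\pmod{v^2}.$$

Since $u^2\equiv1\pmod{v^2}$, we get $uxy\equiv nv\pmod{v^2}$. As $n<v$, this gives $n=(uxy\bmod v^2)/v$, and Lemma 5 gives the count. □

### 5.3 The Lower Bound

**Theorem 4.** *For every fixed $d\ge2$ there is a $\gamma>0$ such that, for all large $n$, no $d$-computation with inputs $a_{n-1},a_n$ produces $n$ or $|T_n\cap\mathbb Z^2|$ at depth less than $\gamma\sqrt{\log\log n}$. Hence counting the integer points of a triangle with half-integral vertices of at most $s$ bits takes $\Omega(\sqrt{\log\log s})$ steps of a $d$-computation in the worst case.*

*Proof.* Suppose that one of the two numbers occurs at depth $t<\gamma\sqrt{\log\log n}$. By Lemma 5, the number $n$ can then be obtained from $u_n,v_n$ at depth $t+O(1)$. Recall that $K=\Theta(\sqrt{\log\log n})$. If $\gamma$ is small and $n$ is large, Corollary 2 shows that $n$ has a level $k\le K-c_0$. By Lemma 2 there is an integer $j$ with

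$$\eta_k^{2j}/H_K\le n\le H_K\,\eta_k^{2j}.$$

Now apply (3). If $j\le0$, then $n\le H_K<n$. If $j\ge1$, then $n\ge n^2/H_K>n$. Both are impossible.

For the last claim, note that the vertices of $T_n$ are obtained from $a_{n-1},a_n$ in $O(1)$ steps and have $\Theta(n)$ bits. □

**Corollary 3.** *In the same model, the worst-case bound $\Omega(\sqrt{\log\log s})$ holds for counting the integer points of a tetrahedron with integral vertices, and for evaluating the classical Dedekind sum $D(a,b)$.*

*Proof.* Let $a=a_{n-1}$ and $b=a_n$. The tetrahedron with vertices $(0,0,0)$, $(b,0,0)$, $(b,a,0)$ and $(0,0,2)$ has $(ab+a+b+3)/2$ integer points at height $0$ and one at height $2$. Its section at height $1$ is $T_n$.

The recurrence preserves the relation $a^2+b^2=4ab-2$. Dedekind's reciprocity law

$$12D(a,b)+12D(b,a)=-3+\frac{a^2+b^2+1}{ab}$$

therefore has right side $1-1/(ab)$. Moreover $D(b,a)=-D(a_{n-2},a)$, since $b\equiv-a_{n-2}\pmod a$. Summing gives $12D(a_{n-1},a_n)=n-\sum_{i=1}^n1/(a_{i-1}a_i)$. The last sum is less than $1$ because $a_i\ge3^i$. So $n=\lceil12D(a_{n-1},a_n)\rceil$, and Theorem 4 applies. □
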